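# Localizing Numerical Error in Subtractions: Which Symmetric Spaces Admit It?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-component floats (MCF) suit the Poincaré upper-half space because only the subtraction of coordinates needs high precision there. Once the differences are known, ordinary floats give the distance at any radius. In this paper, we ask which geometries have a model with this property, and we answer the question for all symmetric spaces of noncompact type. A model given by a formula exists exactly for products of real hyperbolic spaces. In the other rank-one spaces, such as complex hyperbolic space, every formula fails at radius about $\log(1/\epsilon)$, where $\epsilon$ is the machine epsilon. Nevertheless, we construct digit-based models of these spaces with a fixed number of coordinates and error $O(\epsilon)$ at every radius. In irreducible spaces of higher rank, no model works: almost linearly many coordinates in the radius are needed, even if an error proportional to the radius is accepted.

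## 1 Introduction

The choice of geometry is an important part of learning an embedding. Hierarchies fit well in hyperbolic space [1], and its success has led to embeddings in products of hyperbolic spaces [2], complex hyperbolic space [3], and matrix manifolds such as Siegel space [4]. All of these are *symmetric spaces of noncompact type*. Their volume grows exponentially, so ordinary floats cannot resolve points far from the origin.

For real hyperbolic space, Yu and De Sa [5] found an economical remedy. In the upper-half space model, the harmful cancellation in the distance formula is confined to coordinate differences. They store coordinates as MCF, which are unevaluated sums of floats, subtract them accurately, and keep only the leading component. No product of two expansions is needed, and the rest of the computation does not grow with the number of components.

However, it is unclear how much of this is due to the coordinates and how much to the geometry. The Poincaré ball, for instance, has a second cancellation in $1-\|x\|^2$, but it disappears if that quantity is stored as an extra coordinate. One might hope that enough extra coordinates repair any space.

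In this paper, we determine **which symmetric spaces have a model in which only subtraction needs high precision**. We call such a model *subtractive* (Section 3). Our contributions, summarized in Table 1, are the following:

- We prove in Section 4 that no formula gives a subtractive model of a non-real rank-one space, and we locate the radius at which formulas fail.
- We construct in Section 5 a code in which the difference of two codewords reveals both messages from the position where they diverge. In Section 6 we use it to build a subtractive model of every rank-one space.
- We prove in Section 7 that an irreducible factor of higher rank rules out all subtractive models, including discontinuous ones.

Table 1: The classification (Theorem 6).

| Irreducible factors | Subtractive model given by a formula | Any subtractive model |
|---|---|---|
| All real hyperbolic | Yes | Yes |
| All of rank one, not all real hyperbolic | No | Yes |
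| Some factor of rank at least two | No | No |

## 2 Related Work

Sala et al. [6] relate the precision of hyperbolic embeddings to their radius. Yu and De Sa control the error with integer tilings [7] and with MCF [5], and van Spengler and Mettes [8] prove accuracy guarantees for expansions in the Poincaré ball. Mishne et al. [9] compare the stability of the standard models. These works analyze particular coordinates on real hyperbolic space. We know of no earlier result that decides whether the localization used in [5] is available on another space.

The closest work in numerical analysis is that of Demmel, Dumitriu and Holtz [10], who study which polynomials can be evaluated accurately in rounded arithmetic. Differences of exact inputs are central to their answer, and we follow them in treating rounding errors as adversarial. Their input variables are fixed. Here the coordinates may be redesigned, so an obstruction has to come from the metric itself.

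Several of our tools have earlier sources. Theorem 2 is a numerical relative of the collapse of the center of the Heisenberg group under Lipschitz maps [11, 12], and it uses Vitushkin's method of counting cubes [13]. Theorem 3 borrows the layering of block codes at dyadic lengths from the tree codes of Evans, Klugerman and Schulman (see [14] for tree codes). Its decoding requirement is different, since the decoder sees neither codeword. Theorem 4 uses the adjacent dyadic systems of Hytönen and Kairema [15]. The rectangle counting in Theorem 5 is the method of Chattopadhyay, Lovett and Vinyals [16], and point–line incidence is a known hard problem in communication complexity [17, 18]. Our contribution there is to realize it as a distance gap in every irreducible space of higher rank.

## 3 The Localization Problem

Let $X$ be a metric space with origin $O$, and let $B_R$ be the closed ball of radius $R\ge1$ about $O$. A *model* is any map $\varphi:X\to\mathbb R^N$. The arithmetic has machine epsilon $0<\epsilon\le 1/2$ and exponent range $E\ge1$. Logarithms are natural, and constants never depend on $R$, $\epsilon$ or $E$.

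**Numerical error.** A *reading* of a real number $t$ is any $\tilde t$ with
$$|\tilde t-t|\le\epsilon|t|+2^{-E}.$$
A reading of an ordered pair $(p,q)$ consists of readings of the $3N$ numbers
$$\varphi_k(p),\qquad \varphi_k(q),\qquad \varphi_k(p)-\varphi_k(q).$$
This is the information left after accurate subtraction and rounding. The *worst case distance error* is
$$\delta_\varphi(R,\epsilon,E)=\tfrac12\sup|d(p,q)-d(p',q')|,$$
where the supremum is over pairs $(p,q)$ and $(p',q')$ in $B_R$ that have a common reading. It equals the least worst case error of any rule that estimates the distance from a reading. We set $\delta_\varphi=\infty$ in case of overflow, that is, if some $|\varphi_k|$ exceeds $2^E$ on $B_R$.

A model is **subtractive** if there is a constant $C\ge2$ such that
$$\delta_\varphi(R,\epsilon,E)\le C\epsilon\qquad\text{whenever }\epsilon\le1/C\text{ and }E\ge C(R+\log(1/\epsilon)).$$
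The upper-half space already needs an exponent range proportional to $R$. Some limit on the range is also essential, since an unbounded exponent could encode a point to any accuracy.

Coordinates can be truncated at $2^{-E-2}$ without invalidating the readings. A subtractive model therefore needs $O(1+R/\log(1/\epsilon))$ components per coordinate, the same order as in [5].

**Rank-one spaces.** Up to scaling, these are the hyperbolic spaces $\mathbb KH^n$, $n\ge2$, over the reals, complex numbers, quaternions and (for $n=2$) octonions. We use their standard horospherical coordinates [19]. Let $G=\mathbb K^{n-1}\times\operatorname{Im}\mathbb K$ be the group with identity $e=(0,0)$ and product
$$(v,z)(v',z')=(v+v',\,z+z'+\omega(v,v')),\qquad \omega(v,v')=2\operatorname{Im}\sum_i v_i\overline{v_i'}.$$
The map $\omega$ is real-bilinear and alternating, and it vanishes only for $\mathbb K=\mathbb R$. Then $\mathbb KH^n=G\times(0,\infty)$ and $O=(e,1)$. Writing $g^{-1}g'=(v,z)$, the distance $d$ between $(g,y)$ and $(g',y')$ satisfies
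$$2yy'\cosh d=\sqrt{(y^2+y'^2+|v|^2)^2+|z|^2}.\tag{1}$$
Equivalently,
$$2yy'\sinh d=\sqrt{P^2+|z|^2},\qquad P^2=\big((y-y')^2+|v|^2\big)\big((y+y')^2+|v|^2\big).\tag{2}$$
For $\mathbb K=\mathbb R$ this is the upper-half space. These coordinates are our baseline.

**Theorem 1.** *Let $\varphi$ be the horospherical coordinates. Put $\kappa=1$ if $\mathbb K=\mathbb R$, and $\kappa=e^R$ otherwise. There is a constant $C$ such that $\delta_\varphi\le C\kappa\epsilon$ whenever $C\kappa\epsilon\le1$ and $E\ge C(R+\log(1/\epsilon))$.*

The real case restates the observation of [5] that the upper-half space is subtractive. In the other cases the guarantee ends at radius $\log(1/\epsilon)-O(1)$.

## 4 Models Given by Formulas

We call a model **tame** if, as a function of the horospherical coordinates, it is definable in an o-minimal expansion of the real field [20]. This includes every finite formula built from real constants, arithmetic, roots, $\exp$, $\log$, $\arctan$ and case distinctions [21]. The number of coordinates is arbitrary.

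**Theorem 2.** *Let $\mathbb K\ne\mathbb R$. For every tame model $\varphi$ of $\mathbb KH^n$ there is a constant $C_\varphi$ such that, for all $R,\epsilon,E$,*
$$\delta_\varphi(R,\epsilon,E)\ge\tfrac12\big(R-\log(E/\epsilon)\big)-C_\varphi.$$

Hence no formula extends the accurate radius of Theorem 1 by more than $\log E+O_\varphi(1)$, however many components are stored. In the real case, each additional component extends it by about $\log(1/\epsilon)$ [5].

The cause is the commutator in $G$. A move in the central coordinate $z$ can be made by a loop of moves in $v$. This forces the coordinates of a tame model to vary slowly in $z$, so a small central displacement is lost in the rounding of a larger horizontal one. The metric is far more sensitive to the central displacement.

## 5 Difference Codes

To get past Theorem 2, we describe points by sequences of digits. The distance between two points depends on the digits of *both* sequences just after they diverge. Plain subtraction erases every digit on which they happen to agree again. The following code restores this information.

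Let $\Sigma$ be a finite alphabet with a blank letter. A *sequence* is an element of $\Sigma^{\mathbb Z}$ that is blank at all sufficiently negative positions. Choose $M$ with $3^M\ge4|\Sigma|^{36}$, and an injection $\iota:\Sigma\to\mathbb F_3^M$ that sends the blank to zero. Intervals of positions are sets of integers.

> **Algorithm 1: Difference-Encode**
>
> **Input:** a sequence $a$, and tables $h_L:\Sigma^{2L}\to(\mathbb F_3^M)^L$ for $L=1,2,4,\dots$
>
> **for** each $L$ and each $t\in L\mathbb Z$ **do**
>
> $\qquad\Psi_L(a)|_{[t+3L,\,t+4L)}\leftarrow h_L(a|_{[t,\,t+2L)})-h_L(\text{blank word})$
>
> **Return:** $\Phi(a)_i=\big(\iota(a_i),\ \sum_L\Psi_L(a)_i\big)\in\mathbb F_3^{2M}$ for $i\in\mathbb Z$

The symbol $\Psi_L(a)_i$ depends only on letters at positions in $(i-4L,\,i-L)$. Each sum therefore has finitely many nonzero terms, and $\Phi(a)$ vanishes before the first nonblank letter.

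**Theorem 3.** *The tables can be chosen so that the following holds for all sequences $a,b,a',b'$ and every power of two $L$. Suppose that $a,b$ first differ at position $j$, and that*
$$\Phi(a)-\Phi(b)=\Phi(a')-\Phi(b')\quad\text{at all positions below }j+4L.$$
*Then $a',b'$ also first differ at $j$, and $a=a'$ and $b=b'$ on $[j,j+L]$.*

The common prefix of $a,b$ may be arbitrarily long and unrelated to that of $a',b'$.

## 6 Representing Rank-One Spaces using Difference Codes

We expand $g\in G$ in digits along a nested system of cubes and apply Algorithm 1. Each of the $2M$ output tracks is then read as a real number in base $8$. Nearby points can lie on opposite sides of a cube boundary, so we repeat this for finitely many systems. The model consists of these numbers and the height $y$.

**Theorem 4.** *Every rank-one symmetric space of noncompact type has a subtractive model.*

A single map $\varphi$ serves every radius and every machine epsilon, and its number of coordinates depends only on the space. The result is an existence statement. The coordinates are discontinuous, their number is large, and we do not give an efficient decoder.

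## 7 Higher Rank

The irreducible spaces of higher rank include the positive definite $n\times n$ matrices of determinant one for $n\ge3$, and the Siegel spaces of degree at least two. In these spaces no encoding succeeds.

**Theorem 5.** *Let $X$ be a symmetric space of noncompact type with an irreducible factor of rank at least two. There are $c,R_0>0$, depending only on $X$, such that for every model $\varphi:X\to\mathbb R^N$, every $R\ge R_0$ and all $\epsilon,E$,*
$$\delta_\varphi(R,\epsilon,E)\le cR\quad\Longrightarrow\quad N\ge\frac{cR}{\log(E/\epsilon)}.$$

**Tightness.** An $\epsilon$-net of $B_R$ has $\exp(O(R+\log(1/\epsilon)))$ points. For $\epsilon\le1/16$ and $2^{-E}\le\epsilon$, write the index of a nearest net point in base $\lfloor1/(8\epsilon)\rfloor$, with one digit per coordinate. The readings determine the digits, so $N=O(1+R/\log(1/\epsilon))$ coordinates give error at most $2\epsilon$. This matches Theorem 5 whenever $E\le\epsilon^{-O(1)}$. In higher rank, accurate subtraction thus saves at most a constant factor over reading both points in full.

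Combining these results gives the classification.

**Theorem 6.** *A symmetric space of noncompact type has a subtractive model if and only if all its irreducible factors have rank one. It has a tame subtractive model if and only if all its irreducible factors are real hyperbolic spaces.*

## 8 Conclusion

We determined when the numerical error of a distance computation can be confined to subtractions. Formulas achieve this only for products of real hyperbolic spaces, digit encodings extend it to all products of rank-one spaces, and an irreducible factor of higher rank prevents it. Our results are theoretical and concern worst case distances for a fixed model. Efficient decoding, gradient updates in the encoded models, and randomized models remain to be studied.

# Appendix: Proofs of Theorems

On $G$ we write $\|(v,z)\|=(|v|^4+|z|^2)^{1/4}$. The function $\rho(g,h)=\|g^{-1}h\|$ is a left-invariant metric [22]. The automorphisms $D_t(v,z)=(tv,t^2z)$ scale it by $t$, so it is doubling. By (1), every $(g,y)\in B_R$ satisfies
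$$e^{-R}\le y\le e^R,\qquad \|g\|^2\le2ye^R\le2y^2e^{2R}.\tag{3}$$

## A. Proof of Theorem 1

By (3) there is no overflow. Let $p=(v_p,z_p,y)$ and $q=(v_q,z_q,y')$. We evaluate $\sinh d$ from a reading using (2), with
$$v=v_q-v_p,\qquad z=(z_q-z_p)-\omega(v_p,v).$$
The absolute errors in the reading contribute at most $2^{-E}e^{O(R)}\le\epsilon$ when $C$ is large. It remains to follow the relative errors.

The reading gives $y$, $y'$, $y-y'$ and $v$ to relative error $\epsilon$, hence $P$ and $yy'$ to relative error $O(\epsilon)$. In the real case $z=0$. Otherwise the error in $z$ is $O(\epsilon(|z|+|v_p||v|))$, and (3) gives
$$|v_p||v|\le\sqrt2\,e^Ry|v|\le\sqrt2\,e^RP.$$
Thus $\sinh d$ is obtained to relative error $O(\kappa\epsilon)$ plus absolute error $\epsilon$. Since $\operatorname{arsinh}t$ is 1-Lipschitz both in $t$ and in $\log t$, the error in $d$ is $O(\kappa\epsilon)$. $\square$

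## B. Proof of Theorem 2

We use the following standard facts about o-minimal structures [20, Chapters 3, 4, 7].

- A definable function on $\mathbb R^3$ is $C^1$ outside a closed definable set with empty interior.
- The boundary of a definable set has empty interior, and definable sets with empty interior have measure zero.
- The members of a definable family have a uniformly bounded number of connected components.

Constants in this proof may depend on $\varphi$. Since $\delta_\varphi$ is nonincreasing in $E$, we may assume that $E$ is an integer larger than a suitable constant. We may also assume that there is no overflow.

**Step 1: a Heisenberg subgroup.** Choose $v_1,v_2\in\mathbb K^{n-1}$ with $\omega(v_1,v_2)\ne0$. Identify $x\in\mathbb R^3$ with $(x_1v_1+x_2v_2,\ x_3\omega(v_1,v_2))\in G$. Put
$$a_j(t)=(t,jt,0)\quad(0\le j\le N),\qquad b(t)=(0,0,t).$$
The group law gives
$$a_j(t)\,a_l(t)\,a_j(-t)\,a_l(-t)=b\big(2(l-j)t^2\big).\tag{4}$$
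Let $A_j$ and $Z$ denote differentiation along $t\mapsto xa_j(t)$ and $t\mapsto xb(t)$.

Set $y=C_0e^{-R}$. We may assume $y\le1$, because the theorem is trivial for bounded $R$. By (1), a suitable $C_0$ ensures that $(x,y)\in B_R$ for all $x\in[0,1]^3$. Write $f_k(x)=\varphi_k(x,y)$ and $\lambda=2^{-E}$.

**Step 2: a cube on which magnitudes are stable.** Let $S_0$ be the closed set of points near which some $f_k$ fails to be $C^1$. Let $\mathcal F$ be the list of functions $f_k$, $Zf_k$, $A_jf_k$, with the derivatives set to zero on $S_0$. Let $S$ be the union of $S_0$ and the boundaries of the sets
$$\{\psi>t\},\qquad \psi\in\mathcal F,\quad t\in\{\pm2^l:\ l\in\mathbb Z,\ -E\le l\le2E\}.$$
These $O(E)$ sets belong to finitely many definable families with parameters $y,t$. Hence $S$ is closed and null, and its intersection with any axis-parallel affine subspace has $O(E)$ components.

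Take a grid of side $1/\nu$, translated so that no vertex lies in $S$. At least $(\nu-1)^3$ of its closed cubes lie in $[0,1]^3$. If such a cube meets $S$, choose a face $F$ of least dimension that meets $S$, possibly the cube itself. Then $\dim F\ge1$, and $S\cap F$ lies in the relative interior of $F$. It therefore contains an entire component of $S\cap\operatorname{aff}F$.

There are $O(\nu^2)$ such affine subspaces, and each component is charged by at most four cubes. So $O(E\nu^2)$ of the cubes meet $S$. Taking $\nu$ to be a large constant times $E$, we obtain a cube $Q\subset[0,1]^3$ disjoint from $S$.

Let $x$ be the center of $Q$. Put $s=c/E$, with $c$ small enough that all paths below stay in $Q$. This is possible because the vector fields $A_j,Z$ are bounded on the unit cube and the paths have parameter length $O(s)$. If $y>s$, then $R\le\log E+O(1)$ and the theorem is trivial. So assume $y\le s$.

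Since $Q$ is connected, each $\psi\in\mathcal F$ stays on one side of every threshold on $Q$. It cannot stay beyond $\pm2^{2E}$. For $f_k$ this would be an overflow, and for a derivative, integration for time $s$ would give $2^{2E}s\le2^{E+1}$, which is false for large $E$. Thus $\psi(Q)$ lies in $[-\lambda,\lambda]$ or in an interval $\pm[2^l,2^{l+1}]$. In both cases, every value or average $\bar\psi$ of $\psi$ on $Q$ satisfies
$$|\bar\psi|\ge\tfrac12\sup_Q|\psi|-\lambda.\tag{5}$$

**Step 3: one direction for all coordinates.** Put $\mu_k=\sup_Q|Zf_k|$ and $\alpha_{jk}=\sup_Q|A_jf_k|$. For $j\ne l$, follow the two sides of (4) from $x$, with $t=s$, and compare the changes in $f_k$. By (5),
$$s^2(\mu_k-2\lambda)\le2s(\alpha_{jk}+\alpha_{lk}).$$
For each $k$, the inequality
$$\mu_k\le4\alpha_{jk}/s+2\lambda\tag{6}$$
therefore fails for at most one $j$. There are $N+1$ directions and $N$ coordinates, so some $j$ satisfies (6) for every $k$. Fix this $j$.

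**Step 4: two pairs with a common reading.** Let $\tau=\epsilon sy/16$, and set
$$p=(x,y),\qquad q=(xa_j(y),y),\qquad q'=(xa_j(y)b(\tau),y).$$
Write $\Delta_k=\varphi_k(p)-\varphi_k(q)$. By (5), $|\Delta_k|\ge y(\alpha_{jk}/2-\lambda)$. Together with (6), this gives
$$\mu_k\le\frac{8|\Delta_k|}{sy}+\frac{10\lambda}{s}.$$
Integrating $Zf_k$ from $x$ for time $s$ gives $s(\mu_k/2-\lambda)\le2\sup_Q|f_k|$. Applying (5) to $f_k$, we get
$$\mu_k\le\frac{8|\varphi_k(q)|}{s}+\frac{10\lambda}{s}.$$
Consequently
$$|\varphi_k(q')-\varphi_k(q)|\le\tau\mu_k\le\epsilon\min\{|\Delta_k|,|\varphi_k(q)|\}+\lambda.$$
The exact data of $(p,q')$ are thus a reading of both $(p,q')$ and $(p,q)$.

Finally, (1) gives $d(p,q)=O(1)$, whereas
$$\cosh d(p,q')\ge\frac{\tau|\omega(v_1,v_2)|}{2y^2}=\Omega\!\left(\frac{\epsilon e^R}{E}\right).$$
Hence $d(p,q')-d(p,q)\ge R-\log(E/\epsilon)-O(1)$. $\square$

## C. Proof of Theorem 3

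Choose all table entries independently and uniformly. Fix $L$ and $t\in L\mathbb Z$, and write $W=[t,t+2L)$ and $I=[t+3L,t+4L)$. Call a quadruple of sequences *relevant* if
$$a|_W\ne b|_W\qquad\text{and}\qquad(a|_W,b|_W)\ne(a'|_W,b'|_W).$$
For such a quadruple, consider
$$\Gamma=\sum_{L'\le2L}\big(\Psi_{L'}(a)-\Psi_{L'}(b)-\Psi_{L'}(a')+\Psi_{L'}(b')\big)\Big|_I.$$
The term with $L'=L$ is
$$h_L(a|_W)-h_L(b|_W)-h_L(a'|_W)+h_L(b'|_W).$$
After equal words are collected, the coefficients lie in $\{-2,\dots,2\}$. They all vanish modulo $3$ only if the multisets $\{a|_W,b'|_W\}$ and $\{b|_W,a'|_W\}$ coincide, which relevance excludes. This term is therefore uniform, and it is independent of the other terms. So $\Pr[\Gamma=0]=3^{-ML}$.

For given tables, $\Gamma$ depends only on $t\bmod2L$ and on the $36L$ letters of the four sequences in $[t-5L,t+4L)$. The probability that $\Gamma=0$ for some $L$, $t$ and relevant quadruple is thus at most
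$$\sum_L2|\Sigma|^{36L}3^{-ML}\le2\sum_{L\ge1}4^{-L}<1.$$
Fix tables for which this never happens.

Now take sequences as in the theorem. The first component of $\Phi$ shows that $a',b'$ first differ at $j$. Put $t=L\lfloor j/L\rfloor$. Then $[j,j+L]\subset W$, and every position of $I$ is below $j+4L$.

For $L'\ge4L$, the values of $\Psi_{L'}$ on $I$ depend only on letters before $j$, so they cancel within each pair. The hypothesis therefore gives $\Gamma=0$, and the quadruple is not relevant. Since $a|_W\ne b|_W$, we conclude that $(a|_W,b|_W)=(a'|_W,b'|_W)$. $\square$

## D. Proof of Theorem 4

**Step 1: digits.** Set $\eta=8^{-16}$. By [15, Theorems 2.2 and 4.1], the doubling space $(G,\rho)$ has finitely many *systems* with the following properties. Each system is a nested sequence of partitions indexed by $j\in\mathbb Z$. A cube of level $j$ contains a ball of radius $c\eta^j$ and has diameter at most $A\eta^j$, for constants $c,A>0$. Every ball of radius $r$ lies in a cube of diameter $O(r)$ in some system. Since a ball in $G$ has diameter at least its radius, any $g\ne h$ share a cube of some system whose level $j$ satisfies $\eta^j=O(\rho(g,h))$.

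Let $\Sigma\subset G$ be a finite set that contains $e$ and comes within distance $1$ of every point of norm at most $(A+1)/\eta$. Its blank letter is $e$. In each system we assign to every level-$j$ cube $Q$ a digit in $\Sigma$, and an anchor $o_Q$ within $(A+1)\eta^j$ of all points of $Q$.

If $Q$ contains a point of norm at most $\eta^j$, its digit and anchor are both $e$. This condition passes to parents, and it holds for all sufficiently coarse ancestors of any cube. For the remaining cubes we proceed recursively. Let $Q^+$ be the parent of $Q$, and pick $x\in Q$. Choose the digit $\sigma$ within distance $1$ of $D_{\eta^{-j}}(o_{Q^+}^{-1}x)$, and set $o_Q=o_{Q^+}D_{\eta^j}\sigma$. Then $\rho(o_Q,x)\le\eta^j$, which gives the required bound.

The cubes containing $g$ define a sequence $a(g)$, which is blank wherever $\eta^j\ge\|g\|$. With the product taken in increasing order of $i$,
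$$\rho\Big(g,\ \prod_{i\le j}D_{\eta^i}a(g)_i\Big)\le(A+1)\eta^j.\tag{7}$$
Distinct points therefore have distinct sequences. If these first differ at $j$, then $\rho(g,h)=O(\eta^j)$. In at least one system we also have $\eta^j=O(\rho(g,h))$.

**Step 2: the model.** Identify $\mathbb F_3$ with $\{0,1,2\}$. The coordinates of $(g,y)$ are $y$ and, for each system, the numbers
$$u_k(g)=\sum_{i\in\mathbb Z}\Phi(a(g))_{i,k}\,8^{-i},\qquad1\le k\le2M.$$
We have $|u_k(g)|\le\frac{16}{7}\|g\|^{1/16}$. Let $\epsilon\le1/C$ and $E\ge C(R+\log(1/\epsilon))$, with $C$ sufficiently large. By (3) there is no overflow.

Suppose that the pairs $((g,y_1),(h,y_2))$ and $((g',y_1'),(h',y_2'))$ in $B_R$ have a common reading. We must show that their distances $d,d'$ differ by $O(\epsilon)$. By symmetry, assume $r:=\rho(g,h)\ge\rho(g',h')$.

The reading gives $y_i'/y_i=1+O(\epsilon)$. Changing a height from $y_i'$ to $y_i$ moves the point by $|\log(y_i'/y_i)|$ and leaves the $u_k$ unchanged. So we may assume $y_i'=y_i$. If $r\le\epsilon e^{-R}$, then (2), (3) and the triangle inequality show that both distances are $|\log(y_1/y_2)|+O(\epsilon)$. Assume from now on that $r>\epsilon e^{-R}$.

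**Step 3: recovering the digits.** Choose a system in which $a(g),a(h)$ first differ at a position $j$ with $\eta^j=\Theta(r)$. Since $8^{-j}=(\eta^j)^{1/16}$, our choice of $E$ gives $2^{1-E}\le\epsilon8^{-j}$.

Put $\Delta=u_k(g)-u_k(h)$ and $\Delta'=u_k(g')-u_k(h')$. The codewords of $g,h$ agree before $j$, so $|\Delta|\le\frac{16}{7}8^{-j}$. The common reading gives
$$|\Delta-\Delta'|\le2\epsilon|\Delta|+\epsilon|\Delta-\Delta'|+2^{1-E}.$$
For $\epsilon\le1/14$ it follows that $|\Delta-\Delta'|\le6\epsilon8^{-j}$.

Subtracting digit by digit, we can write $\Delta-\Delta'=\sum_im_i8^{-i}$ with integers $|m_i|\le4$. If the first nonzero $m_i$ occurs at position $i$, then $|\Delta-\Delta'|\ge\frac378^{-i}$, and so $8^{i-j}\ge1/(14\epsilon)$.

Let $L$ be the largest power of two with $8^{4L}\le1/(14\epsilon)$. Then $m_i=0$ for all $i<j+4L$, in every track $k$. By Theorem 3, $a(g'),a(h')$ also first differ at $j$, and the two pairs have the same digits on $[j,j+L]$. The maximality of $L$ gives
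$$\eta^L=(8^{-8L})^2<(14\epsilon)^2.$$

**Step 4: recovering the distance.** Put
$$w=\prod_{i=0}^LD_{\eta^i}a(g)_{j+i},\qquad \tilde w=\prod_{i=0}^LD_{\eta^i}a(h)_{j+i}.$$
Both have bounded norm, by the triangle inequality. The digits before position $j$ cancel in $g^{-1}h$. So (7) gives
$$D_{\eta^{-j}}(g^{-1}h)=\xi^{-1}w^{-1}\tilde w\,\tilde\xi,\qquad\text{with }\|\xi\|,\|\tilde\xi\|\le(A+1)\eta^L.$$
The group law is polynomial, so the right side is within Euclidean distance $O(\epsilon^2)$ of $w^{-1}\tilde w$. The same holds for $g',h'$, with the same $w$ and $\tilde w$.

Writing $g^{-1}h=(v,z)$ and $g'^{-1}h'=(v',z')$, we obtain
$$\big||v|^2-|v'|^2\big|+|z-z'|=O(\epsilon^2\eta^{2j})=O(\epsilon^2r^2).$$
The right side of (1) for the first pair is at least $r^2$. Hence $\cosh d'/\cosh d=1+O(\epsilon^2)$. Since $\cosh(s+t)\ge\cosh s\cosh t$ for $s,t\ge0$, this implies $\cosh|d-d'|\le1+O(\epsilon^2)$. Therefore $|d-d'|=O(\epsilon)$. $\square$

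## E. Proof of Theorem 5

We first give the rectangle lemma of [16] in the form we need. A *comparison* on $\mathcal A\times\mathcal B$ is a test $u(p)>w(q)$, where $u,w$ are arbitrary real functions. A *rectangle* is a product of subsets of $\mathcal A$ and $\mathcal B$. Put $\theta=11/20$.

**Lemma 1.** *For any comparison on a finite set $\mathcal A\times\mathcal B$ of size $S$, there is a partition into rectangles $\mathcal R_i$, with the answer constant on each, such that $\sum_i|\mathcal R_i|^\theta\le30S^\theta$.*

*Proof.* We use induction on $|\mathcal A|$, the empty case being trivial. Sort $\mathcal A$ by $u$ and take a median element $p_0$. Let $\mathcal A^-,\mathcal A^+$ be the elements before and after it. Put $\mathcal B^-=\{q:w(q)<u(p_0)\}$ and $\mathcal B^+=\mathcal B\setminus\mathcal B^-$.

The answer is constant on $(\mathcal A^+\cup\{p_0\})\times\mathcal B^-$ and on $(\mathcal A^-\cup\{p_0\})\times\mathcal B^+$. The remaining rectangles $\mathcal A^-\times\mathcal B^-$ and $\mathcal A^+\times\mathcal B^+$ have total size at most $S/2$. By induction and concavity, the total cost is at most $2S^\theta+60(S/4)^\theta\le30S^\theta$. $\square$

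Restricting the model to one factor, we may assume that $X$ is irreducible.

**Step 1: two independent roots.** We use the standard structure theory of [23]. Let $\mathfrak g$ be the Lie algebra of the isometry group, and $\vartheta$ the Cartan involution at $O$. Let $\mathfrak a$ be a maximal abelian subspace of its $(-1)$-eigenspace, with restricted root spaces $\mathfrak g_\alpha$. The root system is irreducible and has rank at least two. For nonzero $U\in\mathfrak g_\alpha$, the bracket $[U,\vartheta U]$ is a nonzero multiple of the vector in $\mathfrak a$ dual to $\alpha$.

Take a longest root $\gamma$. By irreducibility, some root $\alpha$ not proportional to $\gamma$ has $\langle\alpha,\gamma\rangle>0$. Put $\beta=\gamma-\alpha$. The strict Cauchy–Schwarz inequality gives $\langle\beta,\gamma\rangle>0$. Both $\gamma+\alpha$ and $\gamma+\beta$ are then longer than $\gamma$, so neither is a root.

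Choose nonzero $U\in\mathfrak g_\alpha$ and $W\in\mathfrak g_\gamma$. Since $[U,W]=0$, the Jacobi identity gives $[U,[\vartheta U,W]]=[[U,\vartheta U],W]$, a nonzero multiple of $W$. A suitable multiple $V\in\mathfrak g_\beta$ of $[\vartheta U,W]$ therefore satisfies
$$[U,V]=W,\qquad[U,W]=[V,W]=0.\tag{8}$$
As $\alpha,\beta$ are linearly independent, we can choose $H_1,H_2\in\mathfrak a$ with
$$\alpha(H_1)=\beta(H_2)=-1,\qquad\beta(H_1)=\alpha(H_2)=0.$$
In particular $\gamma(H_1)=\gamma(H_2)=-1$.

We need one more standard fact. For a root $\chi$ and nonzero $Y\in\mathfrak g_\chi$, the span of $Y$, $\vartheta Y$ and $\mathfrak a$ is a $\vartheta$-stable subalgebra $\mathfrak{sl}_2(\mathbb R)\oplus\ker\chi$. Its orbit through $O$ is totally geodesic, and is the product of a rescaled hyperbolic plane with $\ker\chi$. In this product, $\exp(tY)\exp(H)O$ has half-plane coordinates $(c_Yt,e^{\chi(H)})$ for a constant $c_Y>0$. Its flat coordinate is the orthogonal projection of $H$ to $\ker\chi$. In particular,
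$$d(O,\exp(tY)O)=O(\log(2+|t|)).\tag{9}$$

**Step 2: incidence as a distance gap.** Fix $T\ge1$ and an integer $k\ge2$, and write $[k]=\{1,\dots,k\}$. Define
$$p_{x,s}=\exp(-xU+sW)\exp(TH_1)O,\qquad x\in[k],\ s\in[2k^2],$$
$$q_{y,t}=\exp(yV+tW)\exp(TH_2)O,\qquad y\in[k],\ t\in[k^2].$$
By (9), these points lie within $O(T+\log k)$ of the origin. With $\zeta=xy+t-s$, the relations (8) give
$$\exp(xU-sW)\exp(yV+tW)=\exp(yV)\exp(\zeta W)\exp(xU).$$
Therefore
$$d(p_{x,s},q_{y,t})=d\big(\exp(-yV)\exp(TH_1)O,\ \exp(\zeta W)\exp(xU)\exp(TH_2)O\big).$$
Now $V$ commutes with $H_1$, and $U$ commutes with $H_2$. By (9), deleting the factors $\exp(-yV)$ and $\exp(xU)$ moves each of these two points by $O(\log k)$. The resulting points lie in the product associated with $W$, both at height $e^{-T}$. Thus, for constants $b,b'>0$,
$$d(p_{x,s},q_{y,t})=\sqrt{T^2|H_1-H_2|^2+b^2\operatorname{arsinh}^2(b'|\zeta|e^T)}+O(\log k).$$

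Put $d_0=|H_1-H_2|$ and $d_1=\sqrt{d_0^2+b^2}>d_0$. The distance is at most $d_0T+O(\log k)$ when $\zeta=0$. Otherwise $|\zeta|\ge1$, and the distance is at least $d_1T-O(\log k)$.

Choose $k=\lfloor e^{c_1T}\rfloor$ and $T=c_2R$, with $c_1,c_2>0$ small. For large $R$, all the points lie in $B_R$, and the two cases are separated by at least $(d_1-d_0)T/2$. For small $c$, any estimate of the distance within $cR$ therefore decides whether the point $(x,s)$ lies on the line with slope $y$ and intercept $t$.

**Step 3: counting comparisons.** Suppose $\delta_\varphi\le cR$. Every number of magnitude at most $2^{E+1}$ has a reading among $O(E/\epsilon)$ values of the form $0$ or $\pm2^{-E}(1+\epsilon)^i$. Binary search finds such a reading of $\varphi_l(p)$, $\varphi_l(q)$ or $\varphi_l(p)-\varphi_l(q)$ with $O(\log(E/\epsilon))$ comparisons. Incidence is thus decided by a tree of comparisons of depth
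$$J=O(N\log(E/\epsilon)).$$
There are $2k^3$ points and $k^3$ lines. Apply Lemma 1 to the first comparison, then to the next comparison within each resulting rectangle, and so on. This partitions all point–line pairs into rectangles $\mathcal R_i$ on which incidence is constant, with
$$\sum_i|\mathcal R_i|^\theta\le30^J(2k^6)^\theta.$$

Each line contains exactly $k$ of the points, so there are $k^4$ incidences. Each point lies on at most $k$ of the lines, and two distinct lines share at most one point. A rectangle consisting of incidences therefore has size at most $k$. It follows that
$$\sum_i|\mathcal R_i|^\theta\ge k^4\,k^{\theta-1}.$$
Comparing the two bounds gives $30^J\ge k^{3-5\theta}/2=k^{1/4}/2$. Hence $J=\Omega(\log k)=\Omega(R)$, and the theorem follows after decreasing $c$. $\square$

## F. Proof of Theorem 6

Rescaling a metric changes only the constant in the definition of a subtractive model. The distance in a Riemannian product is the Euclidean norm of the vector of distances in the factors. Concatenating subtractive models of the factors therefore gives a subtractive model of the product, which is tame if they are. Theorems 1 and 4 prove both existence claims.

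Conversely, restricting a model to a factor through the origin does not increase $\delta_\varphi$, and it preserves tameness. A subtractive model has $\delta_\varphi\le1$ for $\epsilon=1/C$, $E=C(R+\log C)$ and every $R$. As $R\to\infty$, this contradicts Theorem 5 if some factor has rank at least two. If the model is tame, it contradicts Theorem 2 if some factor is a non-real rank-one space. $\square$
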